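# Decentralized Methods with Polylogarithmic Gradient Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network in which each node holds a smooth, strongly convex cost that depends on at most $s$ variables and has condition number $\kappa$. Accelerated methods use about $\sqrt\kappa$ neighbor exchanges and $\sqrt\kappa$ gradient evaluations per node. We introduce a decentralized method that keeps this dependence on $\kappa$ in the exchanges, up to logarithms, while every node evaluates only $\mathrm{poly}(s,\log(n\kappa))$ gradients per digit of accuracy. We then determine how far the evaluations can be parallelized. For fixed $s\ge3$ and $E$ evaluations per node, $\kappa^{1/2\pm o(1)}/E^{2/(s-2)}$ rounds of evaluation are necessary and sufficient, until both counts meet at $\kappa^{1/2-1/s}$. The lower bound holds on graphs of bounded degree, for randomized methods with unlimited communication and derivatives of all orders.

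## I. Introduction

In decentralized optimization, nodes minimize a common cost by evaluating local gradients and talking to their neighbors. Both activities become expensive when the cost is ill conditioned. Eisen, Mokhtari, and Ribeiro [1] proposed that each node learn the curvature of its own neighborhood from gradients, in the spirit of partitioned quasi-Newton updates [2]. A neighborhood has few variables, so this should take few gradients even in a large network. Their D-BFGS method performs well in experiments, but its proven rate is no better than that of gradient descent.

Later work leaves open how much local learning can achieve. Optimal decentralized first order methods use order $\sqrt\kappa\log(1/\epsilon)$ gradients per node [3], [4]. The matching lower bounds restrict the method or let the local dimension grow. Explicit superlinear rates for quasi-Newton methods require regularity of the Hessian [5], [6], which [1] does not assume.

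The closest result is due to Dong, Jiang, Lee, Padmanabhan, and Ye [7]. They minimize a sum of $n$ convex functions of $s$ variables with $O(ns\log(ns/\epsilon))$ subgradients in total. Their method is centralized and sequential: it solves a global convex problem to choose each query. It has been adapted to a shared blackboard in [8]. Sums of functions of two variables are also studied in [9].

This paper shows that the dependence of the gradient count on $\kappa$ can be reduced exponentially, at every node, using only short messages between neighbors. It also finds the exact price of this saving in sequential time. To our knowledge, both results are new.

We begin with the model and a duality gap that splits across nodes (Section II). We then define decentralized cone tracking, in which each node maintains a small matrix that certifies the quality of its iterates without evaluating them (Section III). A variant spends more evaluations in advance in order to wait for them less often (Section IV). The complexity of both versions and a matching lower bound follow (Section V). The lower bound covers the problem class of [1], and so limits D-BFGS and every Newton-type alternative. Penalized consensus problems are treated last (Section VI).

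## II. Problem Formulation

Let $x$ be a vector of scalar variables. Node $i\in\{1,\dots,n\}$ holds a cost $f_i$ that depends on the variables in a known set $S_i$ with $|S_i|\le s$. Nodes are neighbors if they share a variable. The goal is to approach

$$f^*=\min_x f(x),\qquad f(x)=\sum_{i=1}^n f_i(x_{S_i}).\tag{1}$$

Each partial derivative of $f$ depends only on nearby variables, which is the property required in [1].

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 2.** Each $f_i$ is nonnegative and $f(0)\le1$.

The second assumption fixes the scale. Nodes know $n,s,\mu,L$. For the upper bounds we add private dummy variables so that $|S_i|=s\ge2$.

### A. The cost of a method

An *evaluation* returns the value and gradient of one $f_i$ at one point. In an *evaluation round*, each node makes at most one evaluation. In an *exchange*, each node sends $s$ numbers to its neighbors. We count exchanges, evaluations per node, and evaluation rounds. Local arithmetic is not counted.

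We use the center of gravity method [10], [11] in the following form. Suppose a convex body $K\subset\mathbb R^d$ contains a ball of radius $r$ and lies in a known ball of radius $R$. Suppose a convex function varies by at most $V$ on $K$. Then $O(d\log(2+RV/(r\eta)))$ separation and first order queries produce a point of $K$ whose value is within $\eta$ of the minimum.

### B. Epochs

Each node keeps a copy $u_i\in\mathbb R^s$ of its variables. Let $P$ be the orthogonal projector that replaces all copies of a variable by their mean, and let $Q=I-P$. Applying either takes one exchange. For $y$ in the range of $Q$, set $g_i(z)=f_i(z)+\langle y_i,z\rangle$. The linear terms cancel on consistent copies, so

$$\Gamma(x,y):=\sum_i\big[g_i(x_{S_i})-\min g_i\big]\ \ge\ f(x)-f^*.$$

Initially $\Gamma(0,0)\le1$. An *epoch* starts from a known bound $\Gamma(x,y)\le\Delta$ and reduces it by a constant factor.

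Node $i$ first computes a lower bound $c_i$ on $\min g_i$ with error at most $\Delta/(100n)$. This takes $O(s\log(2n\kappa))$ evaluations. With $h=\sqrt{1.01\Delta/\mu}$, define

$$\phi_i(u_i)=\frac{g_i(x_{S_i}+hu_i)-c_i}{1.01\Delta},\qquad \Phi(u)=\sum_i\phi_i(u_i).$$

Each $\phi_i$ is nonnegative, 1-strongly convex and $\kappa$-smooth, and $\Phi(0)\le1$. Nonnegativity and smoothness make $\sqrt{\phi_i}$ and $\sqrt\Phi$ Lipschitz with constant $\sqrt{\kappa/2}$. Strong convexity at the midpoint of $0$ and $u$ gives

$$\phi_i(u)\ \ge\ \ell_i^0(u):=\max\{0,\ \|u\|^2/4-\phi_i(0)\}.\tag{2}$$

**Notation remark.** We write $\lambda=\log(2ns\kappa)$, $\hat z=(z,1)$, and $e_i=\phi_i(0)+1/n$, so that $\sum_ie_i\le2$. The relative entropy is $\mathrm{KL}(a,b)=\sum_i[a_i\log(a_i/b_i)-a_i+b_i]$.

## III. Decentralized Cone Tracking

An epoch has $W$ windows of $m$ iterations each, where $1\le m\le\sqrt\kappa$ is an integer. The basic method has $m=1$. For a small absolute constant $c$ and a large absolute constant $C_0$, set

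$$W=\lceil C_0s^3\lambda^2\sqrt\kappa/m\rceil,\quad \tau=mW,\quad H=19\tau^2,\quad \lambda_0=\log(nH),\quad \beta=\sqrt\kappa,\quad \gamma=c\tau/\lambda_0.$$

Note that $\lambda_0=O(\lambda+\log C_0)$.

### A. The local tracker

Drop the node index and consider the truncated epigraph $K=\{(u,r):\phi(u)\le r\le H\}$. Learning $K$ would take many evaluations. The node instead announces a simple set $C\supseteq K$ and accepts any iterate in $C$. It chooses these sets so that the *average* of its iterates lies in $K$, apart from a few terms.

Let $d=s+2$ and let $\mathcal K\subset\mathbb R^d$ be the cone generated by $K\times\{1\}$. The node stores a basis $k_1,\dots,k_d\in\mathcal K$, which takes the place of a quasi-Newton matrix. Let $\xi(\cdot)$ be the coordinates of a vector in this basis, $\sigma(\cdot)$ their sum, and $\xi_{\max}(\cdot)$ their maximum. The announced set is the polyhedron

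$$C=\{z:\ \sigma(\hat z)\ge \xi_{\max}(\hat z)/4\}.\tag{3}$$

This condition has a role similar to the barrier test in [7]. Enlarging a basis through its determinant is an idea familiar from barycentric spanners [12].

> **Algorithm 1. Tracker at one node**
>
> *Initialize.* The ball with center $(0,3/2)$ and radius $1/(8\sqrt\kappa)$ lies in $K$. Take the vertices $z_1,\dots,z_d$ of a regular simplex inscribed in it. Set $k_j=\hat z_j/(nd)$ and $a=0$. Run *Certify*.
>
> *Certify.* For each $l$, minimize $\sigma(\hat z)-\xi_l(\hat z)/2$ over $z\in K$ to accuracy $1/(4W+4)$. Stop if all values found are positive. Otherwise take a point $z$ with nonpositive value. Put $\xi=\xi(\hat z)$ and $t=1/(8d\|\xi\|_1)$. Multiply every $k_j$ by $1-t\xi_j$, then add $t\hat z$ to a $k_j$ with largest $\xi_j$. Repeat *Certify*.
>
> *Feed$(z)$, for $z\in C$.* If $\|\xi(a+\hat z)\|_1<1/(16d)$, add $\hat z$ to $a$. Otherwise choose $\alpha\in(0,1]$ such that $\xi=\xi(a+\alpha\hat z)$ has $\|\xi\|_1=1/(16d)$. Multiply every $k_j$ by $1+\xi_j$, reset $a=0$, and run *Certify*.

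**Proposition 1.** *Suppose $z^1,\dots,z^W$ are fed to the tracker, each belonging to the current set $C$. Then $K\subseteq C$ whenever Certify stops, and the tracker makes $O(s^6\lambda_0^2)$ evaluations in total. There are weights $\alpha_j\in(0,1]$, of which at most $N=O(s^3\lambda_0)$ differ from one, such that*

$$\frac1n\Big(0,\frac32,1\Big)+\sum_{j=1}^W\alpha_j\hat z^j\in\mathcal K.\tag{4}$$

*Proof.* Both kinds of basis update keep the $k_j$ in $\mathcal K$, and the update in *Certify* preserves their sum. Put $\alpha=1$ when *Feed* accepts a point in full. The left side of (4) then equals $\sum_jk_j+a=\sum_j(1+\xi_j(a))k_j$, which lies in $\mathcal K$.

The last coordinates of the $k_j$ are positive and sum to at most $W+1$. Hence $\xi_{\max}(\hat z)\ge1/(W+1)$ for every $z$. When *Certify* stops, every $z\in K$ therefore satisfies $\sigma\ge\xi_{\max}/2-1/(4W+4)\ge\xi_{\max}/4$.

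We count updates with the potential $\log|\det(k_1,\dots,k_d)|$. We use $\|\xi\|_1\le2d\,\xi_{\max}-\sigma$, and $\log(1+b)\ge b-b^2$ for $|b|\le1/2$.

An update in *Certify* has $\sigma\le\xi_{\max}/2$, so $\|\xi\|_1\le4d(\xi_{\max}-\sigma)$. It multiplies the determinant by $\prod_j(1-t\xi_j)$, with the maximizing index omitted. The potential grows by at least

$$t(\xi_{\max}-\sigma)-t^2\|\xi\|_1^2\ \ge\ 1/(64d^2).$$

An update in *Feed* has $\sigma\ge\xi_{\max}/4$, because this inequality defines a convex cone. Thus $\sigma\ge\|\xi\|_1/(8d)$, and the potential grows by at least $\sigma-\|\xi\|_1^2\ge1/(256d^2)$.

The potential starts at $-O(s\lambda_0)$. It never exceeds $O(s\lambda_0)$, because $\|k_j\|=O(WH)$. There are therefore $O(s^3\lambda_0)$ updates. By Cramer's rule, $\|\xi(\hat z)\|_1\le e^{O(s\lambda_0)}$ on $K$. One evaluation answers a separation query for $K$, so each of the $d$ minimizations after an update takes $O(s^2\lambda_0)$ evaluations. ∎

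### B. The network iteration

The nodes run a linearized augmented Lagrangian iteration, of the primal-dual type in [13], over their announced sets. Each node also uses a fixed convex function $\ell_i$ with $\ell_i^0\le\ell_i\le\phi_i$. The basic method takes $\ell_i=\ell_i^0$. A scalar $\omega_i$ bounds the modeled cost of node $i$ and decays slowly. It controls the size of the terms that the tracker shortens in (4).

> **Algorithm 2. One epoch at node $i$**
>
> 1. Form $\phi_i$ and $\ell_i$, and initialize the tracker. Set $u_i^0=v_i^0=0$ and $\omega_i^0=1/n$.
> 2. For $t=0,\dots,\tau-1$:
>    - Let $(u_i^{t+1},r_i^{t+1},\omega_i^{t+1})$ minimize
>    $$\omega+\langle v_i^t+\beta(Qu^t)_i,\,u\rangle+\tfrac\beta2\|u-u_i^t\|^2+\gamma\,\mathrm{KL}(\omega,\omega_i^t)$$
>    subject to $(u,r)\in C_i$ and $\ell_i(u)\le r\le\min\{\omega,H\}$.
>    - Exchange $u_i^{t+1}$ and set $v_i^{t+1}=v_i^t+\beta(Qu^{t+1})_i$.
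>    - At the end of a window, *Feed* the average of $(u_i,r_i)$ over that window.
> 3. Let $\bar u,\bar v$ be the averages over $t=1,\dots,\tau$. Add $h(P\bar u)_i/4$ to $x_{S_i}$, and add $\mu h\bar v_i/(4+8c)$ to $y_i$.

No step requires a global sum or a global decision.

## IV. Cone Tracking with Fewer Evaluation Rounds

In the basic method each node evaluates rarely, but some node may be evaluating after almost every iteration. Longer windows remove this bottleneck. They also give more weight to the shortened terms in (4). To compensate, each node learns a better $\ell_i$ at the start of the epoch.

**Proposition 2.** *Without communicating, node $i$ can construct a convex $\ell_i$ with $\ell_i^0\le\ell_i\le\phi_i$ and the following property. For every $u$ with $\ell_i(u)\le H$ there is a $w$ such that*

$$\phi_i(u/4+w)+\tfrac12m^2\|w\|^2\ \le\ \ell_i(u)+201e_i.\tag{5}$$

*This takes $O_s(m^{(s-2)/2}\lambda_0^4)$ evaluations. For $m=1$ the choice $\ell_i=\ell_i^0$ works and takes none.*

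*Proof.* See Appendix A. ∎

Classical approximation of convex functions [14] suggests the exponent $s/2$. The dilation by 4 in (5) saves two dimensions, and this saving makes the final bound tight.

## V. Convergence Analysis

### A. Upper bounds

The following lemma shows that an epoch contracts the gap by a constant factor.

**Lemma 1.** *Consider Algorithm 2 with $\ell_i$ from Proposition 2. For suitable absolute constants $c$ and $C_0$, an epoch that starts with $\Gamma\le\Delta$ ends with $\Gamma\le0.81\Delta$.*

*Proof.* See Appendix B. ∎

We run the epochs with $\Delta=1,\,0.81,\,0.81^2,\dots$ and take $0<\epsilon\le1/2$.

**Theorem 1.** *Under Assumptions 1 and 2, cone tracking with $m=1$ finds $x$ with $f(x)-f^*\le\epsilon$ on any network, using*

$$O\big(s^6\lambda^2\log(1/\epsilon)\big)\ \text{evaluations at each node},\qquad O\big(s^3\lambda^2\sqrt\kappa\,\log(1/\epsilon)\big)\ \text{exchanges}.$$

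**Theorem 2.** *Under the same assumptions, fix $s\ge2$. For every integer $1\le m\le\sqrt\kappa$, the same accuracy is reached with $O_s(\lambda^2\sqrt\kappa\log(1/\epsilon))$ exchanges, $E$ evaluations per node, and $T$ evaluation rounds, where*

$$E=O_s\big(\lambda^4m^{(s-2)/2}\log(1/\epsilon)\big),\qquad T=O_s\big(\lambda^4(m^{(s-2)/2}+\sqrt\kappa/m)\log(1/\epsilon)\big).$$

*In particular, $m=\lfloor\kappa^{1/s}\rfloor$ gives $T=O_s(\lambda^4\kappa^{1/2-1/s}\log(1/\epsilon))$.*

*Proof of Theorems 1 and 2.* By Lemma 1, $O(\log(1/\epsilon))$ epochs suffice. Each uses $\tau+1$ exchanges. Propositions 1 and 2 bound the evaluations. All nodes construct their $\ell_i$ in parallel. Allowing $O_s(\lambda^2)$ evaluation rounds after each of the $W$ windows gives the bound on $T$. ∎

**Remark 1.** The factor $\sqrt\kappa$ in the exchanges is unavoidable, by the standard path argument [3], [15]. Join consecutive variables of a long path by the costs $\frac{\kappa-1}4(x_t-x_{t+1})^2+\frac12(x_t^2+x_{t+1}^2)$. Give an end node the cost $\frac\kappa2(x_1\pm\sqrt{2/\kappa})^2$. For $\kappa\ge2$ the minimizer has $|x_t^*|\ge\kappa^{-1/2}e^{-O(1+t/\sqrt\kappa)}$, and its sign travels one hop per exchange.

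### B. Lower bound

For $m\le\kappa^{1/s}$, Theorem 2 gives $TE^{2/(s-2)}\le\sqrt\kappa$ up to logarithmic factors. The exponent cannot be improved anywhere along this curve.

**Theorem 3.** *Fix $s\ge3$ and $\delta>0$. Let $\kappa$ be sufficiently large, and let the integers $1\le E\le T$ satisfy*

$$T\,E^{2/(s-2)}\le\kappa^{1/2-\delta}.$$

*There are sets $S_1,\dots,S_n$, with $n\le\kappa^5$ and each variable in at most three sets, and a distribution over $C^\infty$ costs satisfying Assumptions 1 and 2, with the following property. Any randomized method that uses at most $T$ evaluation rounds and $E$ evaluations per node attains $f(x)-f^*\le1/\kappa$ with probability at most $1/4$. This holds even if communication is unlimited and evaluations return derivatives of all orders.*

*Proof.* See Appendix C. ∎

Taking $E=T$ shows that the least possible number of evaluation rounds is $\kappa^{1/2-1/s\pm o(1)}$, for networks of up to $\kappa^5$ nodes and accuracy $1/\kappa$.

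The hard costs also belong to the class of [1]. Their Hessians are supported on a known graph of degree at most $s+1$, with one scalar per vertex. A round in which every vertex evaluates its own partial derivative can be simulated by $s$ evaluation rounds. Thus no curvature estimate, and not even the exact local Hessian, improves on the $\sqrt\kappa$ rounds of accelerated gradient descent by more than a factor $\kappa^{1/s+o(1)}$ on these graphs.

**Remark 2.** The upper bounds use convexity of each $f_i$, as well as function values. We do not know whether they extend to every convex function with a sparse Hessian. The lower bound concerns accuracy $1/\kappa$ and does not establish the factor $\log(1/\epsilon)$. We have not optimized the dependence on $s$, which in Theorem 1 is worse than that of the centralized method in [7].

## VI. Consensus Optimization

The penalty formulation of consensus in [1] has blocks $x_i\in\mathbb R^p$ and cost

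$$\sum_if_i(x_i)+\frac1{2\alpha}\sum_{\{i,j\}}w_{ij}\|x_i-x_j\|^2,$$

where the second sum runs over edges and $0<w_{ij}\le1$. Accurate consensus requires a small $\alpha$, which makes the problem ill conditioned.

Let $d_{\max}$ be the largest degree. Treat each coordinate of each edge term as a known cost of two variables $a,b$, hosted by an endpoint of the edge. Transfer to it the quadratic $\mu(a^2+b^2)/(4d_{\max})$ from the two node costs. After normalization this is an instance of (1), with $s=\max\{p,2\}$ and $\kappa=O(d_{\max}(L+1/\alpha)/\mu)$. By Theorem 1, the number of evaluations of each $f_i$ grows only polylogarithmically in $1/\alpha$.

## VII. Conclusions

Local learning affects the three costs of decentralized optimization differently. The number of exchanges remains of order $\sqrt\kappa$. The number of gradients per node can be made polylogarithmic. The number of evaluation rounds can be reduced to $\kappa^{1/2-1/s}$ and no further, and this reduction requires more gradients per node. Cone tracking attains the whole tradeoff, up to subpolynomial factors, with neighbor communication alone.

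## Appendix A: Proof of Proposition 2

Drop the node index. For $m=1$, take $w=-u/4$ and use (2). The general case needs a packing bound. Its proof uses Minty's parametrization [16] of a monotone graph by the sum of its two components.

**Lemma 2.** *Let $g$ be a finite convex function on $\mathbb R^s$, $s\ge2$, with $g(x)\ge\|x\|^2/A-e$ and $g^*(y)\ge\|y\|^2/B-e$, where $e>0$ and $AB\ge2$. Suppose points $x_1,\dots,x_M$ and affine functions $a_j\le g$ satisfy*

$$a_j(x_j)\ge g(x_j)-e,\qquad g(x_j)\ge100e,\qquad g(2x_j)\le Ve,\qquad g(x_j)\ge a_i(2x_j)\ \ (i<j).$$

*Then $M=O_s\big((AB)^{(s-2)/4}\log^2(AB)\log V\big)$.*

*Proof.* Replacing $g(x)$ by $g(\sqrt e\,x)/e$, assume $e=1$. Write $a_j(x)=\langle y_j,x\rangle-b_j$, and put $p_j=g(x_j)+1$, $q_j=b_j+1$, and $F_j=p_j+q_j$. Then $\|x_j\|^2\le Ap_j$ and $\|y_j\|^2\le Bq_j$. The hypotheses give

$$\langle x_j,y_j\rangle\ge F_j-3,\qquad \langle x_i,y_j\rangle\le p_i+q_j\ \ (\text{all }i,j),\qquad \langle x_j,y_i\rangle\le\tfrac12(p_j+q_i)\ \ (i<j).$$

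Also $100\le F_j\le V$, since $\langle x_j,y_j\rangle=a_j(2x_j)-a_j(x_j)\le V-99$.

Classify the indices by whether $p_j\ge q_j$, and by dyadic ranges $F_j\in[F,2F)$ with $F\ge100$, $\|x_j\|\in[X,2X)$, and $\|y_j\|\in[Y,2Y)$. Since $\|x_j\|\|y_j\|\ge0.97F$, there are $O(\log^2(AB)\log V)$ classes.

Take $i<j$ in one class, so that $p_j+q_i\ge F/2$. For $\zeta,\zeta',\eta,\eta'\in[1,1.005]$,

$$\langle\zeta x_i-\zeta'x_j,\ \eta y_i-\eta'y_j\rangle\ \ge\ \tfrac12(p_j+q_i)-6-0.015(F_i+F_j)\ \ge\ F/8.$$

Multiply the $x_j$ by $\sqrt{Y/(XF)}$ and the $y_j$ by $\sqrt{X/(YF)}$. All norms now lie in $[\varrho,2\varrho)$, where $0.24\le\varrho^2=XY/F\le\sqrt{AB}$, and $\langle x_j,y_j\rangle\in[0.97,2]$.

Since $\|a+b\|^2\ge4\langle a,b\rangle$, the parallelograms $\{\zeta x_j+\eta y_j:\zeta,\eta\in[1,1.005]\}$ are at mutual distance at least $1/\sqrt2$. Each has area at least $0.005^2\sqrt{(\varrho^4-4)_+}$. Their $1/3$-neighborhoods are therefore disjoint, have volume $\Omega_s(\varrho^2)$, and lie in a ball of radius $O(\varrho)$. A class thus has $O_s(\varrho^{s-2})$ members. ∎

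Define the Moreau envelope $\psi(z)=\min_w\{\phi(z+w)+m^2\|w\|^2/2\}$. It satisfies $0\le\psi\le\phi$, is $\frac12$-strongly convex and $m^2$-smooth, and has conjugate $\psi^*(y)=\phi^*(y)+\|y\|^2/(2m^2)$. Hence

$$\psi(z)\ge\|z\|^2/8-e,\qquad \psi^*(y)\ge\|y\|^2/(2m^2)-e.$$

Lemma 2 applies to both $\psi$ and $\psi^*$, with $AB=16m^2$.

At any point of norm $H^{O(1)}$, the node can find an affine minorant of either function that is tight to within $e$, using $O_s(\lambda_0)$ evaluations.

- For $\psi$ at $z$, solve the defining minimization to accuracy $e/(2\kappa)$ and put $y=\nabla\phi(z+w)$. Then $\psi^*(y)$ is known exactly. The minorant $\langle y,\cdot\rangle-\psi^*(y)$ has error at most $\|y+m^2w\|^2/(2m^2)\le e$ at $z$.
- For $\psi^*$ at $y$, minimize $\phi(p)-\langle y,p\rangle$ to accuracy $e$. Use the minorant $\langle p+y/m^2,\cdot\rangle-\phi(p)-\|y\|^2/(2m^2)$.

Let $R=2\sqrt{H+1}$. Start with $\ell=\ell^0$ and $\ell^\sharp\equiv-e$. Repeat the following step while there are $\|u\|\le R$ and $\|y\|\le m^2R$ with

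$$\langle u,y\rangle/4>\ell(u)+\ell^\sharp(y)+201e.\tag{6}$$

Compute minorants of $\psi$ at $u/2$ and of $\psi^*$ at $y/2$. Replace $\ell$ and $\ell^\sharp$ by their maxima with these minorants. This preserves $\ell\le\phi$ and $\ell^\sharp\le\psi^*$.

Fenchel's inequality gives $\psi(u/2)+\psi^*(y/2)\ge\langle u,y\rangle/4$. So every step has $\psi(u/2)>\ell(u)+100e$ or $\psi^*(y/2)>\ell^\sharp(y)+101e$. The steps of each kind satisfy the hypotheses of Lemma 2 with $\log V=O(\lambda_0)$. The loop therefore stops after $O_s(m^{(s-2)/2}\lambda_0^3)$ steps.

Finally, let $\ell(u)\le H$, so that $\|u\|\le R$. The vector $y=\nabla\psi(u/4)$ has norm at most $\sqrt2m+m^2R/4\le m^2R$. Since (6) fails, $\psi(u/4)=\langle u,y\rangle/4-\psi^*(y)\le\ell(u)+201e$. This is (5). ∎

## Appendix B: Proof of Lemma 1

*Basic inequality.* Fix any $u$ with $\omega_i:=\phi_i(u_i)\le H$ for all $i$. By Proposition 1, $(u_i,\omega_i,\omega_i)$ is feasible in every local subproblem. At the solution, the gradient of the subproblem objectives in the variable $u$ is $v^{t+1}+\beta P(u^{t+1}-u^t)$. First order optimality and the three point identity for KL give

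$$\|\omega^{t+1}\|_1-\Phi(u)+\langle v^{t+1}+\beta P(u^{t+1}-u^t),\,u^{t+1}-u\rangle\le\gamma\big[\mathrm{KL}(\omega,\omega^t)-\mathrm{KL}(\omega,\omega^{t+1})\big].$$

Since $v^{t+1}$ lies in the range of $Q$, we have $\langle v^{t+1},u^{t+1}\rangle\ge(\|v^{t+1}\|^2-\|v^t\|^2)/(2\beta)$. The term containing $P$ is at least $\frac\beta2(\|P(u^{t+1}-u)\|^2-\|P(u^t-u)\|^2)$.

By (2), $\|u\|^2\le4(\Phi(u)+1)$. Also $\mathrm{KL}(\omega,\omega^0)\le\lambda_0(\Phi(u)+1)$. Take $C_0$ large enough that $2\beta\le c\tau$. Telescoping gives, for $t\le\tau$,

$$\sum_{k=1}^t\|\omega^k\|_1+\frac{\|v^t\|^2}{2\beta}+\gamma\,\mathrm{KL}(\omega,\omega^t)\le t\,\Phi(u)+\Big\langle\sum_{k=1}^tv^k,u\Big\rangle+2c\tau(\Phi(u)+1).\tag{7}$$

*Consequences for $u=0$.* The right side of (7) is then at most $2\tau$. Let $\bar\omega$ be the average of the $\omega^t$. Using $v^\tau=\beta\tau Q\bar u$, we get

$$\|\bar\omega\|_1\le2,\qquad \|v^t\|^2\le4\beta\tau,\qquad \kappa\|Q\bar u\|^2\le4\beta/\tau\le2c.\tag{8}$$

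Because $\mathrm{KL}(a,b)\ge\|b\|_1/2-\|a\|_1$, we also get $\|\omega^\tau\|_1\le2+4\tau/\gamma$.

Minimizing over $\omega$ in the subproblem shows that $\omega_i^{t+1}=\max\{r_i^{t+1},e^{-1/\gamma}\omega_i^t\}$. So $\omega_i^t$ falls by at most $\omega_i^t/\gamma$ in one step, and $\max_{t\ge1}\omega_i^t\le\omega_i^\tau+\tau\bar\omega_i/\gamma$. With $b_i=\max_{t\ge1}\omega_i^t+201e_i$, this yields

$$B:=\sum_ib_i\le404+6\lambda_0/c.\tag{9}$$

*Dual progress.* Let $D(v)=\min_u\{\Phi(u)+\langle v,u\rangle\}$, and let $u$ attain this minimum for $v=\bar v/(1+2c)$. Comparing with $0$ and using (2) gives $\phi_i(u_i)\le1+2\|\bar v\|\sqrt{\phi_i(u_i)+1}$. Hence $\phi_i(u_i)\le3+4\|\bar v\|^2\le H$ by (8). Inequality (7) applies to this $u$ and gives $\|\bar\omega\|_1\le(1+2c)D(v)+2c$. Since $D$ is concave and $D(0)\ge0$,

$$D\big(\bar v/(4+8c)\big)\ge\tfrac14\|\bar\omega\|_1-O(c).\tag{10}$$

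*Primal progress.* Fix a node $i$ and let $(\tilde u^j,\tilde r^j)$ be its window averages. They satisfy $\ell_i(\tilde u^j)\le\tilde r^j\le\min\{H,\max_{t\ge1}\omega_i^t\}$. By (5) there are vectors $w^j$ with $\phi_i(\tilde u^j/4+w^j)\le b_i$ and $m^2\|w^j\|^2\le2b_i$.

Add the following elements of the cone over the epigraph of $\phi_i$:

- one quarter of the vector in (4);
- $(1-\alpha_j)(\tilde u^j/4+w^j,\ b_i,\ 1)$ for each $j$;
- the multiple of $(0,\phi_i(0),1)$ that brings the last coordinate of the sum to $W$.

For large $C_0$ we have $N+1\le3W/4$, so the last multiple lies in $[0,3W/4]$. Divide the sum by $W$ and put $\bar w_i=\sum_j(1-\alpha_j)w^j/W$. Then

$$\phi_i(\bar u_i/4+\bar w_i)\le\tfrac34\phi_i(0)+\tfrac14\bar\omega_i+\frac{1/n+Nb_i}W,\qquad \|\bar w_i\|^2\le\frac{2N^2b_i}{\tau^2}.$$

By (9) and the bound on $N$, both $(1+NB)/W$ and $\kappa N^2B/\tau^2$ are at most $c$ when $C_0$ is large in terms of $c$. Summing over nodes,

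$$\Phi(\bar u/4+\bar w)\le\tfrac34+\tfrac14\|\bar\omega\|_1+c,\qquad \kappa\|\bar w\|^2\le2c.$$

Together with (8) and the Lipschitz bound for $\sqrt\Phi$, this gives

$$\Phi(P\bar u/4)\le\tfrac34+\tfrac14\|\bar\omega\|_1+O(\sqrt c).\tag{11}$$

The new gap equals $1.01\Delta\,[\Phi(P\bar u/4)-D(\bar v/(4+8c))]$. By (10) and (11), the bracket is at most $3/4+O(\sqrt c)$, which is below $0.8$ for small $c$. ∎

## Appendix C: Proof of Theorem 3

We encode pointer chasing [17] in a system of convex constraints. The pointers are hidden in small caps of $s$-dimensional cones. Secret sharing [18] prevents a method from learning a pointer by sampling. A fast Radon transform keeps the system well conditioned. Apart from the quantities in the theorem, notation is local to this appendix.

*1) Parameters.* Fix a power of two $w\ge2^{4/\delta}$. Let $q=w^r$ be the least power of $w$ with $q\ge\kappa$. Put

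$$G=2^r\le2\kappa^{\delta/4},\qquad D=2\log_2q,\qquad J=2T.$$

Let $M$ be the least power of two with $M\ge40wDGE$. For large $\kappa$ we have $M\le q$. Write $a\lesssim b$ if $a\le CD^Cb$ for a constant $C$ depending only on $s$ and $\delta$.

Choose $A\subseteq\mathbb F_q$ of size $M$. Choose unit vectors $p_a\in\mathbb R^{s-1}$, $a\in A$, at mutual distance at least $3\sqrt\theta$, where $\theta=\Theta_s(M^{-2/(s-2)})$ and $\theta<1$. The hypothesis of the theorem gives

$$GT/\theta\ \lesssim\ G^3\kappa^{1/2-\delta}\ \lesssim\ \kappa^{1/2-\delta/4}.\tag{12}$$

A *key* is a point of $A\times\mathbb F_q$, written as a string of $D$ bits. A *line* of slope $c$ is a set $\{(a,ca+e):a\in\mathbb F_q\}$. Each line contains $M$ keys, and each key lies on one line of each slope.

*2) Hidden data.* Draw independent uniform permutations $\pi_1,\dots,\pi_J$ of the keys. Fix $k_1$ and put $k_{j+1}=\pi_j(k_j)$.

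For each stage $j\le J$, key $k$, and position $l\le D$, independently label a complete $w$-ary tree of height $r$ by elements of $\mathbb F_{2w}$. The root carries bit $l$ of $\pi_j(k)$. At a vertex with label $v$, draw a uniform polynomial $F$ of degree at most $w/2$ with $F(0)=v$. Its children receive $F(\alpha_1),\dots,F(\alpha_w)$, for fixed distinct nonzero $\alpha_i$. Index the $q$ leaves by slopes.

Any set of fewer than $(w/2)^r=q/G$ leaves has a joint law that does not depend on the root label. To see this, note that fewer than $w/2$ child subtrees contain $(w/2)^{r-1}$ or more of these leaves. The labels of those children are independent and uniform. Induction applies to the other subtrees.

*3) Constraints.* Every variable and constraint has a weight, equal to 1 unless stated otherwise. There are variables $\chi_j(k)\ge0$ for $j\le J+1$, and the constraint $\chi_1(k_1)\ge1$. Each stage $j\le J$ has its own copy of the following five groups.

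(a) *Routing.* For each key $k$ and bit string $\sigma$ of length at most $D$, there is a variable $y(k,\sigma)$. We require

$$y(k,\emptyset)=\chi_j(k),\qquad y(k,\sigma)=y(k,\sigma0)+y(k,\sigma1)\quad(|\sigma|<D),$$
$$\chi_{j+1}(k')\ge\max_ky(k,k'),\qquad g_{k,l}(\mathrm{root},b)\ge\max_{|\sigma|=l-1}y(k,\sigma b)\quad(b=0,1).$$

Each maximum is implemented by a balanced binary tree of variables, each constrained to be at least as large as its children.

(b) *Sharing.* For each $k,l$ and tree vertex $\nu$, there are variables $g_{k,l}(\nu,v)\ge0$, $v\in\mathbb F_{2w}$. Internal vertices also have variables $t_{k,l}(\nu,F)\ge0$, one per polynomial. Dropping subscripts and writing $\nu_i$ for the $i$th child, we require

$$\sum_vg(\mathrm{root},v)=\chi_j(k),\qquad g(\nu,v)=\sum_{F(0)=v}t(\nu,F),\qquad g(\nu_i,v)=\sum_{F(\alpha_i)=v}t(\nu,F).$$

The variables at $\nu$, their sign constraints, and the last two equations have weight $w^{-\mathrm{depth}(\nu)}$.

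(c) *Line sums, with weight $1/q$.* For each $l$, $v$, and line $B$ of slope $c$, a balanced binary tree of additions computes

$$X_{l,B,v}=\sum_{k=(a,b)\in B,\ a\in A}g_{k,l}(c,v)\,(1,p_a)\in\mathbb R^s.$$

Every vertex of this tree is a vector variable $Y=(Y^0,\dots,Y^{s-1})$, constrained by $-Y^0\le Y^i\le Y^0$.

(d) *Line totals.* Extend $\chi_j$ by zero to $\mathbb F_q^2$, and define

$$(\mathcal R\chi)(B)=q^{-1/2}\Big(\sum_{k\in B}\chi(k)-\frac1q\sum_k\chi(k)\Big).$$

Let $\mathsf H(a,b)=q^{-1/2}(-1)^{\mathrm{Tr}(ab)}$, a Walsh–Hadamard matrix up to ordering, and let $\tilde\chi=(\mathsf H\otimes\mathsf H)\chi$. For the line with slope $c$ and intercept $e$, Fourier inversion gives

$$(\mathcal R\chi)(c,e)=\sum_{\zeta\ne0}\mathsf H(e,\zeta)\,\tilde\chi(c\zeta,\zeta).$$

The map $(c,\zeta)\mapsto(c\zeta,\zeta)$ is injective for $\zeta\neq0$. So $\mathcal R$ is a product of $O(D)$ matrices of norm at most one, with at most two nonzeros per row and column. We introduce variables and equations for the successive products applied to $\chi_j$, and call the last vector $z$. With weight $1/q$, we require

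$$\sum_vX^0_{l,B,v}=1/q+\sqrt q\,z(B).$$

(e) *Hidden constraints, with weight $1/q$.* Let $\mathcal L=\{(X^0,X'):\|X'\|\le X^0\}$ and $n_a=(\theta-1,p_a)$. We require $X_{l,B,v}$ to lie in

$$\{X\in\mathcal L:\ \langle n_a,X\rangle\le1/q\ \text{ for every forbidden }a\}.\tag{13}$$

Here $a\in A$ is forbidden if leaf $c$ of the tree for $(j,k,l)$ has a label other than $v$, where $c$ is the slope of $B$ and $k$ is its key with first coordinate $a$.

Only group (e) depends on the hidden data. The system has a feasible point. Let $\chi_j$ indicate $k_j$, and let $y(k_j,\cdot)$ indicate the prefixes of $k_{j+1}$. Let $g_{k_j,l}$ and $t_{k_j,l}$ indicate the true labels and polynomials. Set these variables to zero for other keys, and compute the remaining variables exactly. Each $X_{l,B,v}$ is then zero or $(1,p_a)$ with $a$ not forbidden, so (13) holds. The weighted squared norm of this point is $\lesssim T$.

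*4) Nearly feasible points reveal the last key.* The violation of a linear constraint is the amount by which it fails. The violation of (13) is the distance to that set. Let $\rho^2$ be the weighted sum of squared violations, and $\rho_j^2$ the part from stage $j$, including the signs of $\chi_j$. By Cauchy–Schwarz, any family of stage $j$ constraints with total weight $\lesssim1$ has weighted total violation $\lesssim\rho_j$.

Fix $j$ and $k=k_j=(a,b)$. Let $U_{l,i}$ be the average, over vertices $\nu$ of depth $i$, of the sum of $g_{k,l}(\nu,v)$ over incorrect labels $v$. The following relations hold up to additive errors $\lesssim\rho_j$.

First, following the prefixes of $k_{j+1}$ in (a) gives

$$\chi_{j+1}(k_{j+1})\ge\chi_j(k)-\sum_lU_{l,0}.\tag{14}$$

Second, distinct polynomials disagree on at least half of the children. So (b) gives

$$U_{l,i}\le2U_{l,i+1},\qquad \frac1q\sum_{c,v}g_{k,l}(c,v)=\chi_j(k).\tag{15}$$

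Third, $\|z-\mathcal R\chi_j\|\lesssim\rho_j$, because the factors of $\mathcal R$ have norm at most one. A key with a different first coordinate shares exactly one line with $k$. Hence (d) gives

$$\frac1q\sum_{B\ni k}\sum_vX^0_{l,B,v}=\frac1q+\chi_j(k)-\frac1q\sum_{b'}\chi_j(a,b')\le\frac1q+\chi_j(k).\tag{16}$$

Now consider the line $B\ni k$ of slope $c$. In (c), the vector $X_{l,B,v}$ equals $g_{k,l}(c,v)(1,p_a)$ plus the $O(D)$ sibling vectors along the path from $k$ to the root. Each sibling has $Y^0\ge0$ and $\langle n_a,Y\rangle\ge-sY^0$. Put $Z_{c,v}=X^0_{l,B,v}-g_{k,l}(c,v)$. Up to the violations along this path,

$$Z_{c,v}\ge0,\qquad \langle n_a,X_{l,B,v}\rangle\ge\theta\,g_{k,l}(c,v)-sZ_{c,v}.$$

For an incorrect label $v$, constraint (13) bounds the inner product by $1/q$. Sum over incorrect labels and average over $c$. The constraints used have total weight $\lesssim1$. By (15) and (16), the average of $\sum_vZ_{c,v}$ is at most $1/q$, up to the same kind of error. Therefore $\theta U_{l,r}\lesssim1/q+\rho_j$.

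By (15), $U_{l,0}\lesssim(G/\theta)(1/q+\rho_j)$. Summing (14) over the stages now yields

$$1-\chi_{J+1}(k_{J+1})\ \lesssim\ \frac G\theta\Big(\frac Tq+\sqrt T\,\rho\Big).\tag{17}$$

*5) From constraints to costs.* Multiply every variable and every violation by the square root of its weight. Each linear constraint then has $O(1)$ variables and $O(1)$ coefficients, and each variable occurs in $O(D)$ constraints.

Replace each variable by a chain of copies, one per occurrence, joined by equalities. Replace each long linear form by a chain of partial sums. Linear constraints now have at most three variables, and each variable occurs at most three times. Each variable shares a constraint with at most $s+1$ others. The norm of the feasible point grows by a factor $\lesssim1$. The old $\rho$, evaluated at the first copies, is $\lesssim$ the new one. The number of constraints is $\lesssim Tq^4$, hence at most $\kappa^5$.

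Give each constraint a node with cost

$$f_i=\tfrac12(\text{violation})^2+\tfrac\mu2\|x_{S_i}\|^2.$$

Choose $2\le L\lesssim1$ so that the first term is $L/2$-smooth, and set $\mu=L/\kappa$. Convolve the first term with a smooth symmetric probability kernel, of radius so small that $f$ changes uniformly by at most $\mu$. The costs are $C^\infty$, nonnegative, and satisfy Assumption 1. Only the initial constraint and group (d) are violated at the origin. So $f(0)\le(1+JD/q)/2+\mu\le1$.

The feasible point shows that $f^*\lesssim T/\kappa$. Any $x$ with $f(x)-f^*\le1/\kappa$ therefore has $\rho^2\lesssim T/\kappa$ and $\|x\|^2\lesssim T$. By (12) and (17), $\chi_{J+1}(k_{J+1})\ge1/2$ for large $\kappa$. Thus a successful method produces a list of $\lesssim T$ keys that contains $k_{J+1}$.

*6) An evaluation reveals at most one leaf.* Consider the caps $\{X\in\mathcal L:\langle n_a,X\rangle\ge1/q\}$. In cap $a$ we have $X^0\ge1/(q\theta)$ and $\|X'/X^0-p_a\|\le\sqrt{2\theta}$. Distinct caps are therefore at positive distance.

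Let $\Pi$ be the projection onto $\mathcal L$. If $\Pi X$ is in no forbidden cap, it is also the projection of $X$ onto (13). Suppose instead that it is in the forbidden cap $a$. The projection of $X$ onto $\mathcal L\cap\{\langle n_a,\cdot\rangle\le1/q\}$ then lies on the bounding hyperplane. It belongs to cap $a$, so it satisfies all the other inequalities. In either case, the distance from $X$ to (13) depends only on the status of the cap containing $\Pi X$, if there is one.

Since $\Pi$ is nonexpansive, a sufficiently small ball projects into at most one cap. For a small enough smoothing radius, all derivatives of a cost at a point are thus determined by one leaf label. The query determines which leaf.

*7) Pointer chasing.* Fix the random seed of the method. Say that an evaluation *probes* $(j,k)$ if its leaf belongs to one of the trees of $(j,k)$, and reveal that leaf to the method. At the $(q/G)$th probe, declare $(j,k)$ *open* and reveal all of its trees. A stage has $2wDq^2$ hidden nodes, so at most $2wDGEq\le Mq/20$ of its keys are ever opened.

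By step 2, the likelihood of a transcript does not depend on the unopened entries of the permutations. Given the transcript, the permutations are therefore independent and uniform subject to their open entries.

Let the *frontier* be the least $i$ for which $(i,k_i)$ is not open. While it exists, $k_{i+1}$ is conditionally uniform on at least $0.95Mq$ keys and independent of the later permutations. Hence, for all $j>i$ and all keys $k$,

$$\Pr(k_j=k\mid\text{transcript})\le1/(0.95Mq).\tag{18}$$

Call stage $j$ *lucky* if $(j,k_j)$ is opened in a round that starts with the frontier below $j$. The pairs opened in a round are determined by the earlier transcript. Summing (18) over the openings at stage $j$ shows that it is lucky with probability at most $1/19$.

In each round, at most one pair $(j,k_j)$ is opened without being lucky. Opening all $2T$ such pairs thus requires at least $T$ lucky stages. By Markov's inequality this has probability at most $2/19$. Otherwise the frontier still exists at the end. By (18), the final list then contains $k_{J+1}$ with probability $\lesssim T/(Mq)$, which tends to zero. The success probability is at most $2/19+o(1)<1/4$. ∎
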